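# A Tauberian theorem for nonlinear criteria in dynamic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider zero-sum dynamic games with a bounded running payoff. Khlopin proved that, under the dynamic programming principle, uniform convergence of the Cesàro or Abel values to a function $U_*$ forces the same limit for the rescalings of every piecewise continuous density. We replace the density by an arbitrary weak\*-continuous functional $F$ of the payoff stream. Assume that the principle holds for such functionals and that the Cesàro values converge uniformly. Then the values for the rescalings of $F$ lie asymptotically between two bounds $F_-(U_*)$ and $F_+(U_*)$, defined through optimal stopping. A single game attains both bounds for all $F$.

This determines all weak\*-continuous criteria for which the Tauberian theorem holds. Up to a nondecreasing affine transformation, they are the uniform limits of averages with nonanticipating densities. For deterministic games they are exactly the $F$ with $F(\operatorname{ess\,inf}x)\le F(x)\le F(\operatorname{ess\,sup}x)$. We verify the required principle for differential games and for stochastic games with countably supported transitions.

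**MSC:** 91A25, 91A15, 49L20, 40E05, 60G40.

**Keywords:** dynamic programming principle, Abel mean, Cesàro mean, nonlinear criterion, zero-sum games.

## Introduction

A play of a dynamic game produces a stream of running payoffs $x(t)\in[0,1]$. To model a long horizon, one fixes a rule $F$ for evaluating streams, applies it to the compressed stream $t\mapsto x(t/\lambda)$, and lets $\lambda\to+0$. The classical rules are linear:
$$F(x)=\int_0^\infty\mu(t)x(t)\,dt .$$
The uniform density $\mu$ gives Cesàro means, and the exponential density gives Abel means.

Uniform convergence of the values for one of these two means implies it for the other, with the same limit $U_*$. This was proved for discrete-time control by Lehrer and Sorin [1], for continuous-time control by Oliu-Barton and Vigeral [2], for stochastic games by Ziliotto [3], and for abstract games satisfying the dynamic programming principle by Khlopin [4].

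Other densities were considered by Monderer and Sorin [5]. Our starting point is the theorem of Khlopin [6]: under the dynamic programming principle, either convergence implies convergence to $U_*$ for every piecewise continuous $\mu$. Ziliotto [7] proved the corresponding statement for weights with a bounded number of constant pieces, whose lengths may have different orders of magnitude.

All these theorems concern linear criteria. Yet a discount rate may depend on the gain accumulated so far, several averages may be combined into one score, or an average may be passed through a utility function. The closest results in this direction that I know are the following. Venel and Ziliotto [8] treat history-dependent weights in finite partially observed decision processes. Sorin, Venel and Vigeral [9] describe the streams along optimal trajectories of one-player problems. Neyman [10] studies sets of linear valuations in games having a uniform value.

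This paper finds what uniform convergence of the Cesàro values implies for an arbitrary weak\*-continuous criterion. We work in the abstract setting of [6] and assume the dynamic programming principle for the criteria under consideration. We obtain two-sided bounds, prove that they are attained, and characterize the criteria for which they coincide. The characterization for deterministic games differs from the general one, a distinction that the linear theory does not show. For linear criteria, both the hypothesis and the conclusion of [6] are recovered. The proof does not use that result.

Section 1 describes the setting and Section 2 states the results. Section 3 applies them to particular classes of games. Section 4 discusses the conditions and states the main estimate. Sections 5 and 6 contain the proofs.

## 1. General statement

### Dynamic system

As in [6], we are given a nonempty set $\Omega$ of states, a nonempty set $\mathbb K$ of processes $z:\mathbb R_+\to\Omega$, and a running payoff $g:\Omega\to[0,1]$. For every $z\in\mathbb K$, the function $x_z=g\circ z$ is assumed to be Lebesgue measurable.

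### Payoffs, values and the game value map

A *payoff* is a bounded function $c:\mathbb K\to\mathbb R$. A *game value map* $\mathbb V$ assigns to each payoff a bounded function on $\Omega$, in such a way that
$$\mathbb V[Ac+B]=A\,\mathbb V[c]+B\quad(A\ge0,\ B\in\mathbb R),\qquad c_1\le c_2\ \Rightarrow\ \mathbb V[c_1]\le\mathbb V[c_2].\tag{1}$$
It follows that
$$\sup_\Omega|\mathbb V[c_1]-\mathbb V[c_2]|\le\sup_{\mathbb K}|c_1-c_2|.\tag{2}$$
We call $\mathbb V$ *deterministic* if $\mathbb V[\varphi\circ c]=\varphi\circ\mathbb V[c]$ for every payoff $c$ and every continuous nondecreasing $\varphi:\mathbb R\to\mathbb R$.

### Streams and criteria

Let $X$ be the set of measurable functions $x:\mathbb R_+\to[0,1]$, identified when equal almost everywhere. Its elements are *streams*. A number $u\in[0,1]$ also denotes the constant stream. With the weak\* topology of $L^\infty$, the set $X$ is compact. The topology is given by the metric
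$$d(x,y)=\int_0^\infty e^{-t}\Big|\int_0^t(x-y)\,ds\Big|\,dt\le\int_0^\infty e^{-s}|x(s)-y(s)|\,ds .$$

A *criterion* is a function $F\in C(X)$. Its value function is
$$\mathcal V[F]=\mathbb V[z\mapsto F(x_z)].$$
Let $w_F$ be the least concave majorant of the modulus of continuity of $F$. It is nondecreasing, and $w_F(+0)=0$. By Jensen's inequality, random streams $x,y$ satisfy
$$\mathbb E|F(x)-F(y)|\le w_F\big(\mathbb E\,d(x,y)\big).\tag{3}$$

Let $\mathfrak D\subset L^1(\mathbb R_+)$ be the set of probability densities. We identify $\mu\in\mathfrak D$ with the criterion $x\mapsto\int\mu x$. The criteria $A\mu+B$ with $A\ge0$ are called *affine*.

### Operations with criteria

For $T\ge0$, let $x\diamond_Ty$ be the stream equal to $x(t)$ for $t<T$ and to $y(t-T)$ for $t\ge T$. The criterion $F(x\diamond_T\cdot)$ is a *continuation* of $F$. For a density $\mu$ with positive mass beyond $T$, it equals
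$$\int_0^T\mu x\,dt+\int_T^\infty\mu\,dt\cdot\mu^T_{\rm shift},\qquad\text{where}\quad \mu^T_{\rm shift}(t)=\frac{\mu(t+T)}{\int_T^\infty\mu\,ds}.$$

A *clock* is an increasing piecewise linear bijection $\sigma$ of $\mathbb R_+$ with finitely many pieces. Let $\Sigma(N,\lambda)$ be the set of clocks with at most $N$ pieces and all slopes at least $1/\lambda$. Put $F^\sigma(x)=F(x\circ\sigma)$, and write $F^\lambda$ when $\sigma(t)=t/\lambda$. For a density, $\mu^\lambda$ is the rescaled density $\lambda\mu(\lambda t)$.

A class $\mathcal F\subset C(X)$ is *admissible* if it contains the affine criteria and is closed under clocks and under continuations with $T\in\mathbb N$. The affine criteria form the smallest admissible class, and $C(X)$ is the largest.

### Dynamic programming principle

**Definition 1.** The map $\mathbb V$ satisfies the *dynamic programming principle on* $\mathcal F$ if, for all $F\in\mathcal F$ and $T\in\mathbb N$,
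$$\mathcal V[F]=\mathbb V\Big[z\mapsto\mathcal V\big[F(x_z\diamond_T\cdot)\big](z(T))\Big].\tag{4}$$

On the affine class, (4) is the principle of [6], required only at integer times.

## 2. Main result

A *scenario* consists of a step $\delta>0$ and a random sequence $y_1,\dots,y_n\in[0,1]$ on a finite probability space. We identify it with the random stream $y$ that equals $y_j$ on $[(j-1)\delta,j\delta)$ and $y_n$ from $n\delta$ on. Put
$$\underline s(y)=\min_\tau\mathbb E\,y_\tau,\qquad\overline s(y)=\max_\tau\mathbb E\,y_\tau ,$$
where $\tau\in\{1,\dots,n\}$ ranges over the stopping times of the sequence. For a criterion $F$ and $u\in[0,1]$, define
$$F_-(u)=\inf\{\mathbb E F(y):\underline s(y)\ge u\},\qquad F_+(u)=\sup\{\mathbb E F(y):\overline s(y)\le u\},$$
$$F^\circ_-(u)=\min\{F(x):x\in X,\ x\ge u\},\qquad F^\circ_+(u)=\max\{F(x):x\in X,\ x\le u\}.$$
Step functions are dense, so $F^\circ_\pm$ are the bounds obtained from nonrandom scenarios. Hence
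$$F_-(u)\le F_-^\circ(u)\le F(u)\le F_+^\circ(u)\le F_+(u).\tag{5}$$

Write $\varpi_T=T^{-1}1_{[0,T]}$ and $\pi_\lambda(t)=\lambda e^{-\lambda t}$. A *power density* is a density of the form $(\alpha+\beta t)^{-\gamma}$ with $\alpha,\beta>0$ and $\gamma>1$.

**Theorem 1.** *Let a game value map $\mathbb V$ satisfy the dynamic programming principle on an admissible class $\mathcal F$, and let $U_*:\Omega\to[0,1]$. The following conditions are equivalent, all limits being uniform on $\Omega$.*

- $(u)$ *$\mathcal V[\varpi_T]\to U_*$ as $T\to\infty$.*
- $(e)$ *$\mathcal V[\pi_\lambda]\to U_*$ as $\lambda\to+0$.*
- $(p)$ *$\mathcal V[\mu^T_{\rm shift}]\to U_*$ as $T\to\infty$, for some power density $\mu$.*
- $(q)$ *The same holds for every power density.*
- $(c)$ *$\mathcal V[\mu^\lambda]\to U_*$ as $\lambda\to+0$, for every $\mu\in\mathfrak D$.*
- $(f)$ *For all $F\in\mathcal F$, $N\in\mathbb N$ and $\varepsilon>0$ there is $\lambda>0$ such that, for all $\sigma\in\Sigma(N,\lambda)$ and $\omega\in\Omega$,*
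$$F_-(U_*(\omega))-\varepsilon\le\mathcal V[F^\sigma](\omega)\le F_+(U_*(\omega))+\varepsilon .$$

*If $\mathbb V$ is deterministic, then $F_\pm$ may be replaced by $F^\circ_\pm$ in $(f)$.*

Call a game $(\Omega,\mathbb K,g,\mathbb V)$ *regular* if it satisfies the dynamic programming principle on $C(X)$ and condition $(u)$ for some $U_*$. The next theorem shows that the bounds cannot be improved for any $F$ or any $u$.

**Theorem 2.** *There is a regular game with states $\omega^-_u,\omega^+_u$, $u\in[0,1]$, such that $U_*(\omega_u^\pm)=u$ and*
$$\lim_{\lambda\to+0}\mathcal V[F^\lambda](\omega_u^\pm)=F_\pm(u)\qquad\forall F\in C(X).$$
*In this game, $\mathcal V[F^\lambda]$ converges uniformly only if $F_-=F_+$. There is also a regular deterministic game for which the same statements hold with $F_\pm^\circ$.*

It remains to find the criteria for which the two bounds coincide.

**Definition 2.** A criterion $F$ is *internal* if $F(\operatorname{ess\,inf}x)\le F(x)\le F(\operatorname{ess\,sup}x)$ for all $x\in X$.

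**Definition 3.** A *nonanticipating average* is a criterion
$$\Phi(x)=\int_0^\infty\mu(t;x)\,x(t)\,dt ,$$
where $x\mapsto\mu(\cdot\,;x)$ is a continuous map from $X$ to $\mathfrak D\subset L^1$ with the following property: if $x=x'$ a.e. on $[0,T]$, then $\mu(\cdot\,;x)=\mu(\cdot\,;x')$ a.e. on $[0,T]$.

**Theorem 3.** *For $F\in C(X)$ the following are equivalent.*

1. *In every regular game, $\mathcal V[F^\lambda]$ converges uniformly as $\lambda\to+0$.*
2. *$F_-=F_+$.*
3. *Every continuation $G=F(x\diamond_T\cdot)$, with $x\in X$ and $T\ge0$, is internal, and $u\mapsto G(u)$ is affine on $[0,1]$.*
4. *$F=A\Phi+B$, where $A\ge0$, $B\in\mathbb R$, and $\Phi$ is a uniform limit of nonanticipating averages.*

*The limit in item 1 is then $AU_*+B$.*

**Theorem 4.** *Let $F\in C(X)$. The values $\mathcal V[F^\lambda]$ converge uniformly as $\lambda\to+0$ in every regular deterministic game if and only if $F$ is internal. The limit is then $\omega\mapsto F(U_*(\omega))$.*

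## 3. Tauberian theorems for particular classes of games

### 3.1. Games in normal form

Suppose that each state $\omega$ and each pair of rules $l,m$ of the two players determine a process $z[\omega,l,m]$. The maps
$$\mathbb V[c](\omega)=\sup_l\inf_m c(z[\omega,l,m]),\qquad \mathbb V[c](\omega)=\inf_m\sup_l c(z[\omega,l,m])$$
are deterministic game value maps, because continuous nondecreasing functions commute with suprema and infima of bounded sets. So Theorem 1 applies to them with the bounds $F^\circ_\pm$, on every admissible class where (4) holds. No saddle point is needed.

### 3.2. Differential games

Consider the system $\dot\zeta=f(\zeta,a,b)$ in a Euclidean space, with $a$ and $b$ in nonempty compact sets $\mathbb A$ and $\mathbb B$. Let $f$ and $g(\zeta,a,b)\in[0,1]$ be continuous, and let $f$ be Lipschitz in $\zeta$ uniformly in $(a,b)$. Let $S$ be a nonempty set invariant under all controls.

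Controls are Borel functions, identified when equal a.e. A nonanticipating strategy [11] is a map $b\mapsto a=\mathbf a[b]$ such that $b=b'$ a.e. on $[0,t]$ implies $\mathbf a[b]=\mathbf a[b']$ a.e. on $[0,t]$. For $\zeta(0)\in S$ put
$$\mathcal V[F](\zeta(0))=\inf_{\mathbf a}\sup_bF\big(g(\zeta(\cdot),\mathbf a[b](\cdot),b(\cdot))\big).$$

**Theorem 5.** *For these values, the conclusion of Theorem 1 holds on $S$ with $\mathcal F=C(X)$ and the bounds $F^\circ_\pm$.*

*Proof.* Take $\Omega=S\times\mathbb A\times\mathbb B$ and fix a representative of each control. This gives a game in normal form whose values depend only on the first component of the state.

A control $b$ is a pair consisting of its restriction $b_0$ to $[0,T]$ and a subsequent control. A strategy $\mathbf a$ is a strategy $\mathbf a_0$ on $[0,T]$ together with a family of subsequent strategies indexed by $b_0$. The members of this family can be chosen independently. The infimum over the family may therefore be moved inside the supremum over $b_0$, which gives (4). ∎

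### 3.3. Stochastic games

Let $\Omega$ be any nonempty set and $g:\Omega\to[0,1]$. In a state $\omega$ the players choose actions $a\in\mathbb A(\omega)$ and $b\in\mathbb B(\omega)$ from nonempty sets. The next state is drawn from a countably supported distribution depending on $(\omega,a,b)$. Processes are constant on each interval $[i,i+1)$, and a rule assigns an available action to each finite sequence of states. Randomized play in a countable game is included by taking lotteries as actions and recording their outcomes in the next state.

An initial state and rules $l,m$ define a probability on a product of countable sets of states. Let $\mathbb E^\omega_{lm}$ be the upper integral with respect to this probability, and put
$$\mathbb V[c](\omega)=\sup_l\inf_m\mathbb E^\omega_{lm}\,c .$$

**Theorem 6.** *This $\mathbb V$ is a game value map satisfying the dynamic programming principle on $C(X)$. Hence the conclusion of Theorem 1 holds for all criteria.*

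*Proof.* The upper integral has the properties (1), so $\mathbb V$ has them too. The payoffs in (4) are measurable, so for them it is an ordinary expectation.

A rule consists of its first $T$ moves and of continuation rules, chosen independently for the histories up to time $T$. The expectation of $F(x_z)$ is a countable convex combination, over these histories, of the expectations of the continuations of $F$. Choose, for each history, a nearly optimal continuation rule of the first player. This gives "$\ge$" in (4). Nearly optimal replies of the second player, again chosen for each history, give "$\le$". ∎

## 4. Discussion of the conditions

For the affine class, the equivalence of the first five conditions in Theorem 1 is the theorem of [6]. Our use of integer times and of arbitrary integrable densities is a minor extension of it. The new content is condition $(f)$ for nonlinear $F$, together with Theorems 2–4.

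Clocks with several pieces are included in order to cover the weights of [7, Theorem 1.8]. Let $\mu\le\lambda$ be a step density with $N$ positive steps filling an interval $[0,T)$. Its quantile function extends to a clock $\sigma\in\Sigma(N+1,\lambda)$, and $\varpi_1^\sigma=\mu$. Zero steps are then allowed by (2).

**Example 1.** Let $\psi$ be a continuous function bounded between two positive constants. Discount at the rate $r(t)=\psi(\int_0^tx\,ds)$, so that
$$\mu(t;x)=r(t)\exp\Big(-\int_0^tr\,ds\Big).$$
This defines a nonanticipating average. Its values converge to $U_*$ in every regular game.

**Example 2.** Let $F(x)=\psi(\int\mu_1x,\dots,\int\mu_nx)$, where $\mu_i\in\mathfrak D$ and $\psi$ is continuous with $\min\le\psi\le\max$. The function $\psi$ need not be monotone. Then $F$ is internal, so the limit is $U_*$ in every regular deterministic game.

With chance moves this can fail, but only by a bounded amount. Let $\underline s(y)\ge u$. Stopping at the first $y_j\le t$ gives $\mathbb P(\min_jy_j\le t)\le(1-u)/(1-t)$ for $t<u$. Integration and symmetry yield
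$$u+(1-u)\ln(1-u)\le F_-(u),\qquad F_+(u)\le u-u\ln u .$$
These are the prophet bounds of Hill and Kertz [12]. So in a regular game the asymptotic deviation from $U_*$ is at most $1/e$. The lower bound is approached by $F(x)=\min_{j\le n}\int_{j-1}^jx\,dt$ as $n\to\infty$. To see this, use the martingale that descends from $u$ to $0$ along a fine grid unless it jumps to $1$.

**Example 3.** Let $F(x)=\varphi(\int\mu x)$ with $\varphi$ continuous and nondecreasing. Then $F_-$ and $F_+$ are the convex and concave envelopes of $\varphi$ on $[0,1]$. Jensen's inequality gives one direction and random constant streams give the other. Thus $(u)$ forces uniform convergence in all regular games only when $\varphi$ is affine.

Weak\* continuity is the analogue of having a density: the linear criteria are exactly the integrals against $L^1$ functions. Without it, $(u)$ need not determine the limit even when there are no players. For instance, $\int_0^1x^2\,dt$ separates a periodic $0$–$1$ stream from the constant $1/2$. Uniformity in $(u)$ is needed already in the linear theory [1, 2].

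We now state the estimate on which Theorem 1 rests. For $\xi\in\{-1\}\cup[0,\infty)$ let $R(t)=(1+\xi t)^{-1/\xi}$, understood as $(1-t)^+$ for $\xi=-1$ and as $e^{-t}$ for $\xi=0$. Put $\varrho=-R'$ and $\varrho_a(t)=a\varrho(at)$. Direct calculation gives
$$(\varrho_a)^T_{\rm shift}=\varrho_{a/(1+\xi aT)}\ \text{ if }R(aT)>0,\qquad 0\le1-\varrho(t)\le(1+\xi)t\ \text{ for }t\le\tfrac12 .\tag{6}$$
For $\xi=-1$ we have $\varrho_a=\varpi_{1/a}$, and for $\xi=0$ we have $\varrho_a=\pi_a$. A power density equals $\varrho_a$ with $\xi=1/(\gamma-1)$ and $a=\alpha^{-\gamma}$, and its shifts run through all $\varrho_{a'}$ with $a'<a$. So each of $(u)$, $(e)$, $(p)$ says that, for a suitable $\xi$,
$$\chi(a):=\sup_{0<a'\le a}\ \sup_{\Omega}\big|\mathcal V[\varrho_{a'}]-U_*\big|\to0\qquad(a\to+0).\tag{7}$$

**Proposition 1.** *Assume the hypotheses of Theorem 1, and let (7) hold for some $\xi$. For all $N\in\mathbb N$ and $\varepsilon>0$ there is $\lambda>0$ such that*
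$$\mathcal V[F^\sigma](\omega)\ge F_-(U_*(\omega))-w_F(\varepsilon)\qquad\forall F\in\mathcal F,\ \sigma\in\Sigma(N,\lambda),\ \omega\in\Omega .$$
*If $\mathbb V$ is deterministic, the same holds with $F_-^\circ$.*

The proof is in Section 6.

## 5. Proofs of Theorems 1–4

**Lemma 1.** *If $\Phi$ is a uniform limit of nonanticipating averages, then $\Phi_-(u)=\Phi_+(u)=u$.*

*Proof.* Let $\Phi$ be a nonanticipating average and $y$ a scenario. For $j<n$ put $\theta_j=\int_{(j-1)\delta}^{j\delta}\mu(t;y)\,dt$, and let $\theta_n=1-\sum_{j<n}\theta_j$. Each $\theta_j$ is a function of $y_1,\dots,y_j$. Hence $\tau_t=\min\{j:\theta_1+\dots+\theta_j\ge t\}$ is a stopping time for each $t\in(0,1)$, and
$$\Phi(y)=\sum_j\theta_jy_j=\int_0^1y_{\tau_t}\,dt .$$
Therefore $\underline s(y)\le\mathbb E\Phi(y)\le\overline s(y)$. This inequality passes to uniform limits. It gives $\Phi_+(u)\le u\le\Phi_-(u)$, and (5) completes the proof. ∎

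### 5.1. Proof of Theorem 1

Suppose that one of $(u)$, $(e)$, $(p)$ holds. Then (7) holds, and Proposition 1 gives the lower bound in $(f)$.

For the upper bound, put
$$\widetilde{\mathbb V}[c]=-\mathbb V[-c],\qquad\tilde g=1-g,\qquad\tilde F(x)=-F(1-x).$$
The map $\widetilde{\mathbb V}$ is a game value map, and it is deterministic if $\mathbb V$ is. The new values satisfy $\widetilde{\mathcal V}[\tilde F]=-\mathcal V[F]$ and $\widetilde{\mathcal V}[\mu]=1-\mathcal V[\mu]$. The class $\{\tilde F:F\in\mathcal F\}$ is admissible, (4) holds on it, and (7) holds with $1-U_*$. Moreover $\tilde F_-(1-u)=-F_+(u)$ and $\tilde F^\circ_-(1-u)=-F^\circ_+(u)$. Proposition 1 for the new game is therefore the required upper bound.

A density is a nonanticipating average, so $(f)\Rightarrow(c)$ by Lemma 1. By (5), the version of $(f)$ with $F^\circ_\pm$ implies $(c)$ as well. Condition $(c)$ gives (7) for every $\xi$, and hence $(u)$, $(e)$ and $(q)$. Finally, $(q)\Rightarrow(p)$ is immediate. ∎

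### 5.2. Proof of Theorem 2

We use the model of Section 3.3. A state is $(\pm,r,v,h)$ with $r,v\in[0,1]$ and $h\in\{0,1,\dots\}$. We require $r\ge v$ for the sign $-$, $r\le v$ for the sign $+$, and $r=v$ when $h>0$. The running payoff is $r$. The transitions are as follows.

- If $h>0$, the next state is $(\pm,v,v,h-1)$, with the same sign.
- At $(-,r,v,0)$ the second player chooses any finitely supported distribution on the states $(-,r',v',0)$ with $\mathbb Ev'\ge v$.
- At $(+,r,v,0)$ the first player chooses any finitely supported distribution on the states $(+,r',v',0)$ with $\mathbb Ev'\le v$.

From a state with sign $-$, every later expected running payoff is at least $v$. The second player achieves equality by moving to $(-,v,v,0)$ and staying there. The sign $+$ is symmetric. Thus
$$\mathcal V[\mu](\pm,r,v,h)=v+(r-v)\int_0^1\mu\,dt .$$
By Theorem 6 the game is regular, with $U_*=v$.

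We claim that, for every $h$,
$$\lim_{\lambda\to+0}\mathcal V[F^\lambda](\pm,u,u,h)=F_\pm(u).\tag{8}$$
By symmetry, consider the sign $-$. Theorem 1 shows that the lower limit is at least $F_-(u)$.

Let $y$ be a scenario with step $\delta$ and $\underline s(y)\ge u$. Define its lower Snell envelope by
$$Z_n=y_n,\qquad Z_j=\min\big(y_j,\ \mathbb E[Z_{j+1}\mid y_1,\dots,y_j]\big).$$
It is a submartingale with $0\le Z_j\le y_j$ and $\mathbb EZ_1=\underline s(y)\ge u$.

For $\lambda<\delta$, let the second player enter the state $(-,y_j,Z_j,0)$ at time $h+1+\lfloor(j-1)\delta/\lambda\rfloor$, drawing $y_j$ from its conditional law given $y_1,\dots,y_{j-1}$. At other times this player repeats the current state. All these moves are allowed. As $\lambda\to+0$, the compressed stream tends to $y$ in $X$. So the upper limit in (8) is at most $\mathbb EF(y)$. Taking the infimum over $y$ proves (8), and we set $\omega^\pm_u=(\pm,u,u,0)$.

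For fixed $\lambda$, we have $\mathcal V[F^\lambda](\pm,u,u,h)\to F(u)$ as $h\to\infty$, since the stream equals $u$ on $[0,h]$. If the convergence in (8) is uniform in $h$, the two limits can be interchanged. Then $F_-(u)=F(u)=F_+(u)$.

For the deterministic game, allow only point masses as moves and repeat the argument with nonrandom scenarios. ∎

### 5.3. Proof of Theorem 3

Theorem 1 gives $2\Rightarrow1$, and Theorem 2 gives $1\Rightarrow2$. Lemma 1 gives $4\Rightarrow2$ and, with Theorem 1, the value of the limit. Two implications remain.

#### Proof of $2\Rightarrow3$

By (5), $F_-(u)=F(u)=F_+(u)$. In particular, a scenario $M$ that is a martingale satisfies $\mathbb EF(M)=F(\mathbb EM_1)$.

Fix $\delta>0$, $i\ge0$ and $x_1,\dots,x_{i+1}\in(0,1)$. Write $u=x_{i+1}$ and $T=i\delta$. Let $G=F(x\diamond_T\cdot)$, where $x$ has the values $x_1,\dots,x_i$ on consecutive intervals of length $\delta$.

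There is a martingale $M_1,\dots,M_{i+1}$ with $M_1=x_1$ for which the event
$$\mathcal E=\{M_j=x_j\text{ for all }j\le i+1\}$$
has positive probability. Indeed, from $x_j$ it can pass to $x_{j+1}$ with positive probability and otherwise be absorbed at $0$ or at $1$.

Let $y$ be a scenario with step $\delta$, independent of $M$, with $\underline s(y)\ge u$. Let $M'$ be the scenario equal to $x\diamond_Ty$ on $\mathcal E$ and to $M$ elsewhere. If $\tau$ is a stopping time of $M'$, then $\min(\tau,i+1)$ is a stopping time of $M$. On $\mathcal E$, either $\tau\le i$ throughout, or $\tau-i$ is a stopping time of $y$. In both cases
$$\mathbb EM'_\tau\ge\mathbb EM_{\min(\tau,i+1)}=x_1 .$$
Hence $\mathbb EF(M')\ge F_-(x_1)=\mathbb EF(M)$. The two scenarios differ only on $\mathcal E$, so $\mathbb EG(y)\ge G(u)$. In the same way, $\overline s(y)\le u$ implies $\mathbb EG(y)\le G(u)$.

Taking for $y$ a random constant in $\{0,1\}$ with mean $u$, we get $G(u)=(1-u)G(0)+uG(1)$. Taking $y$ nonrandom, we get $G(y)\ge G(u)$ when $y\ge u$, and $G(y)\le G(u)$ when $y\le u$.

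For a general $T>0$, use $\delta=T/i$ with $i\to\infty$; for $T=0$, use $i=0$ and $\delta\to0$. Approximate $x$ and $y$ by their block averages, and move all values into $(0,1)$ by the map $t\mapsto\epsilon+(1-2\epsilon)t$ with $\epsilon\to+0$. Since $(x,y)\mapsto F(x\diamond_Ty)$ is continuous, item 3 follows.

#### Proof of $3\Rightarrow4$

Internality gives $F(0)\le F(1)$. If these numbers are equal, then $F$ is constant by item 3. Otherwise normalize so that $F(0)=0$ and $F(1)=1$. Fix $k\in\mathbb N$, and put $\delta=1/k$ and $n=k^2$.

*Weights on step streams.* For a step stream $y=(y_1,\dots,y_n)$ with step $\delta$, item 3 allows us to write
$$F(y_1,\dots,y_j,u,u,\dots)=B_j+A_ju ,$$
with $A_j\ge0$, $A_0=1$ and $B_0=0$. Internality of the continuation at time $(j-1)\delta$ gives $B_j\ge B_{j-1}$ and $B_j+A_j\le B_{j-1}+A_{j-1}$. Hence $A_j\le A_{j-1}$. Substituting $u=y_j$ gives $B_j-B_{j-1}=(A_{j-1}-A_j)y_j$. Therefore
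$$F(y)=\sum_{j=1}^n\theta_j(y_1,\dots,y_j)\,y_j,\qquad\theta_j=A_{j-1}-A_j\ \ (j<n),\quad\theta_n=A_{n-1}.\tag{9}$$
The $\theta_j$ are continuous and nonnegative, and their sum is $1$.

Changing a stream on one block moves it by at most $\delta$ in the metric $d$. Changing it after time $(n-1)\delta$ moves it by at most $e^{-(n-1)\delta}\le\delta$. Hence $\theta_j\le2w_F(\delta)$ for all $j$.

*Replacing a block by its forecast.* The weight $\theta_j$ depends on the block that it multiplies, so (9) does not yet define a nonanticipating average. We remove this dependence by an argument modelled on Hart's minimax proof of calibration [13].

Let $P$ be any Borel probability on $X$, and let $\bar x_j$ be the average of $x$ over the $j$th block. Put
$$y_j=\mathbb E_P[\bar x_j\mid\bar x_1,\dots,\bar x_{j-1}],\qquad\Phi(x)=\sum_{j=1}^n\theta_j(y_1,\dots,y_j)\,\bar x_j .$$
The differences $\bar x_j-y_j$ are martingale differences bounded by $1$, and the weights in $\Phi$ are predictable. By (9),
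$$\mathbb E_P\big(\Phi(x)-F(y)\big)^2\le\mathbb E_P\sum_j\theta_j^2\le2w_F(\delta).$$
Orthogonality also gives $\mathbb E_P|\int_0^t(x-y)\,ds|\le\delta+\sqrt{t\delta}$ for $t\le k$. Thus $\mathbb E_Pd(x,y)\le\delta+\sqrt\delta+e^{-k}$. By (3), $\mathbb E_P|F-\Phi|\to0$ as $k\to\infty$.

For fixed $k$, approximate each $y_j$ almost surely by continuous $[0,1]$-valued functions of $\bar x_1,\dots,\bar x_{j-1}$. The resulting functionals converge to $\Phi$ in $L^1(P)$. They are nonanticipating averages, with density $\theta_j/\delta$ on the $j$th block. So, for every $P$, the criterion $F$ lies in the $L^1(P)$-closure of the set of nonanticipating averages.

*Passing to the uniform norm.* That set is convex. Suppose $F$ were outside its uniform closure. The Hahn–Banach and Riesz theorems would give a finite signed measure $\nu$ on $X$ with $\int(F-\Phi)\,d\nu\ge1$ for all nonanticipating averages $\Phi$. This is impossible, as we see by taking $P=|\nu|/|\nu|(X)$. ∎

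### 5.4. Proof of Theorem 4

By Theorems 1 and 2, uniform convergence in all regular deterministic games is equivalent to $F_-^\circ=F_+^\circ$. By (5), this means $F^\circ_-(u)=F(u)=F_+^\circ(u)$ for all $u$, and then the limit is $F(U_*)$. These equalities imply internality: take $u=\operatorname{ess\,inf}x$ and $u=\operatorname{ess\,sup}x$.

Conversely, let $F$ be internal. Considering streams with two values shows that $F$ is nondecreasing on constants. Hence $x\ge u$ implies $F(x)\ge F(u)$, and $x\le u$ implies $F(x)\le F(u)$. So the equalities hold. ∎

## 6. Proof of Proposition 1

We construct a random stream whose expected evaluation exceeds the value only slightly, and which is close to a scenario $y$ with $\underline s(y)\ge U_*(\omega)$.

Comparing a short block with a self-similar density, as in Step 1, follows [3, 6]. Tying the weight of the next block to the accumulated deficit is the idea of Mertens and Neyman [14]. We measure that deficit by a queue with a quadratic penalty, as in the drift-plus-penalty method [15].

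### Step 1. One block

For $h\in\mathbb N$ and $\alpha\in[0,\frac12]$ put
$$c_{h,\alpha}(z)=\frac\alpha h\int_0^hx_z\,dt+(1-\alpha)U_*(z(h)).$$
We claim that
$$\big|\mathbb V[c_{h,\alpha}]-U_*\big|\le\tfrac12(1+\xi)\alpha^2+2\chi(1/h).\tag{10}$$

Let $\alpha>0$, $a=\alpha/h$ and $a'=a/(1+\xi\alpha)$. Then $a,a'\le1/h$. By (4) and (6), $\mathcal V[\varrho_a]$ is the value of the payoff
$$z\mapsto\int_0^h\varrho_ax_z\,dt+R(\alpha)\,\mathcal V[\varrho_{a'}](z(h)).$$
Put $D=\int_0^\alpha(1-\varrho)\,dt$. Then $D\le\frac12(1+\xi)\alpha^2$ and $R(\alpha)=1-\alpha+D$.

The first term of this payoff is below $\frac\alpha h\int_0^hx_z\,dt$ by an amount in $[0,D]$. The second is above $(1-\alpha)\mathcal V[\varrho_{a'}](z(h))$ by an amount in $[0,D]$. So the payoff differs from $c_{h,\alpha}$ by at most $D+\chi(1/h)$. Now (2) and (7) give (10). The case $\alpha=0$ follows from (2) by letting $\alpha\to+0$.

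### Step 2. Replacing the game by a lottery

**Lemma 2.** *For any payoffs $c_1,c_2$, any state $\omega$ and any $\eta>0$, there is a finitely supported probability on $\mathbb K$ with*
$$\mathbb Ec_1\ge\mathbb V[c_1](\omega)-\eta,\qquad\mathbb Ec_2\le\mathbb V[c_2](\omega)+\eta .$$
*If $\mathbb V$ is deterministic, it can be taken to be a point mass.*

*Proof.* Subtracting constants, assume that both values at $\omega$ are zero. If no such probability exists, the convex hull of $\{(c_1(z),c_2(z)):z\in\mathbb K\}$ misses the quadrant $[-\eta,\infty)\times(-\infty,\eta]$. Separation in the plane gives $a,b\ge0$ with $a+b=1$ and $ac_1\le bc_2-\eta$ on $\mathbb K$. Applying (1) at $\omega$ gives $0\le-\eta$, a contradiction.

Now let $\mathbb V$ be deterministic, and suppose that no point mass works. Then every $z$ satisfies $c_1(z)<-\eta$ or $c_2(z)>\eta$. With $\varphi(t)=\min(1,t^+/\eta)$, this gives $\varphi(c_1+\eta)\le\varphi(c_2)$ on $\mathbb K$. Applying $\mathbb V$ at $\omega$ gives $1\le0$. ∎

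### Step 3. Choice of constants and partition

Choose an integer $k\ge2$ with $(N+13+4\xi)/k\le\varepsilon$, and put
$$\delta=k^{-8},\qquad n=k^9,\qquad\text{so that }n\delta=k .$$
By (7), we can choose $\lambda\in(0,k^{-10}]$ with $2\chi(2\lambda/\delta)\le k^{-10}$. These constants do not depend on $F$, $\sigma$ or $\omega$.

Fix $F\in\mathcal F$, $\sigma\in\Sigma(N,\lambda)$, $\omega\in\Omega$ and $\eta\in(0,k^{-10}]$. Put
$$T_j=\lfloor\sigma(j\delta)\rfloor,\qquad h_j=T_j-T_{j-1}\ge\frac\delta\lambda-1\ge\frac{\delta}{2\lambda}.$$

### Step 4. Construction of a random stream

We choose random processes $z_1,\dots,z_n\in\mathbb K$ one after another. Let $\mathcal G_j$ be the $\sigma$-algebra generated by the first $j$ of them. Start with $\omega_0=\omega$, $u_0=U_*(\omega)$, $Q_0=0$ and $G_0=F^\sigma$.

Given the first $j-1$ choices, put $\alpha_j=2k^2\delta Q_{j-1}$. Draw $z_j$ from the lottery of Lemma 2 for the state $\omega_{j-1}$ and the payoffs
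$$c_1=c_{h_j,\alpha_j},\qquad c_2(z)=\mathcal V\big[G_{j-1}(x_z\diamond_{h_j}\cdot)\big](z(h_j)).$$
Then set
$$\omega_j=z_j(h_j),\qquad u_j=U_*(\omega_j),\qquad\gamma_j=\frac1{h_j}\int_0^{h_j}x_{z_j}\,dt,$$
$$G_j=G_{j-1}(x_{z_j}\diamond_{h_j}\cdot),\qquad Q_j=\big(Q_{j-1}+\delta(u_j-\gamma_j)\big)^+ .$$
The probability space is finite, and every $G_j$ belongs to $\mathcal F$. Since $Q_j\le n\delta=k$, we have $\alpha_j\le2k^{-5}\le\frac12$.

The inequality for $c_1$, together with (10), gives
$$\mathbb E\big[\alpha_j\gamma_j+(1-\alpha_j)u_j\mid\mathcal G_{j-1}\big]\ge u_{j-1}-\kappa,\qquad\kappa=(4+2\xi)k^{-10}.\tag{11}$$
The inequality for $c_2$, together with (4), gives
$$\mathbb E\big[\mathcal V[G_j](\omega_j)\mid\mathcal G_{j-1}\big]\le\mathcal V[G_{j-1}](\omega_{j-1})+\eta .$$

Define a random stream $x$ by $x(T_{j-1}+t)=x_{z_j}(t)$ for $0\le t<h_j$. After $T_n$, continue it by a minimizer of $G_n$ on the compact set $X$. Then $F^\sigma(x)=\min_XG_n\le\mathcal V[G_n](\omega_n)$. Summing the preceding inequalities, we obtain
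$$\mathbb EF(x\circ\sigma)\le\mathcal V[F^\sigma](\omega)+n\eta .\tag{12}$$

### Step 5. Construction of a scenario

Put $Y_j=u_j-k^2Q_j^2$. From $Q_j^2\le Q_{j-1}^2+2\delta Q_{j-1}(u_j-\gamma_j)+\delta^2$ we get
$$Y_j-Y_{j-1}\ge\alpha_j\gamma_j+(1-\alpha_j)u_j-u_{j-1}-k^2\delta^2 .$$
By (11), $Y_j+j(\kappa+k^2\delta^2)$ is a submartingale. Let
$$\Delta=n(\kappa+k^2\delta^2)\le(5+2\xi)/k .$$
Optional stopping gives $\mathbb Eu_\tau-k^2\mathbb EQ_\tau^2\ge u_0-\Delta$ for every $(\mathcal G_j)$-stopping time $\tau\le n$. Consequently
$$\mathbb Eu_\tau\ge u_0-\Delta,\qquad\mathbb EQ_j\le\frac{\sqrt{1+\Delta}}k\le\frac{1+\Delta}k .\tag{13}$$

Define
$$v_j=\max\big(u_j,\ \gamma_j-Q_{j-1}/\delta\big)\in[u_j,1].$$
Then $\delta(v_j-\gamma_j)=Q_j-Q_{j-1}$. Next put
$$y_j=v_j+\vartheta(1-v_j),\qquad\vartheta=\frac{\Delta}{1-u_0+\Delta}.$$
By (13), $\mathbb E(1-v_\tau)\le1-u_0+\Delta$. Hence $\mathbb E(1-y_\tau)\le1-u_0$ and $\mathbb E|y_j-v_j|\le\Delta$.

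The sequence $(y_j)$ is adapted to $(\mathcal G_j)$. So, with step $\delta$, it is a scenario with $\underline s(y)\ge u_0$. If $\mathbb V$ is deterministic, all the lotteries are point masses. In that case $y$ is nonrandom and $y\ge u_0$.

### Step 6. Comparison of the stream with the scenario

Regard $\gamma$ and $v$ as step functions on $[0,k]$ with step $\delta$. Suppose that $\sigma$ is linear on the $j$th block. The average of $x\circ\sigma$ over that block is the average of $x$ over $I=[\sigma((j-1)\delta),\sigma(j\delta)]$. On the other hand, $\gamma_j$ is the average of $x$ over $J=[T_{j-1},T_j]$.

Both $I\setminus J$ and $J\setminus I$ have length at most $1$. The two averages therefore differ by at most
$$1-\frac{|I\cap J|}{\max(|I|,|J|)}\le\frac1{|I|}\le\frac\lambda\delta .$$
There are at most $N-1$ blocks on which $\sigma$ is not linear. Allowing also for one incomplete block, we get
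$$\Big|\int_0^t(x\circ\sigma-\gamma)\,ds\Big|\le n\lambda+N\delta\qquad(t\le k).$$

The function $\int_0^t(v-\gamma)\,ds$ is the linear interpolation of the $Q_j$. So (13) and Step 5 give, for $t\le k$,
$$\mathbb E\Big|\int_0^t(x\circ\sigma-y)\,ds\Big|\le n\lambda+N\delta+\frac{1+\Delta}k+t\Delta .$$
For $t>k$ the left side exceeds its value at $k$ by at most $t-k$. Integrating against $e^{-t}$,
$$\mathbb E\,d(x\circ\sigma,y)\le n\lambda+N\delta+\frac{1+\Delta}k+\Delta+e^{-k}\le\frac{N+3}k+2\Delta\le\frac{N+13+4\xi}k\le\varepsilon .$$

By (12) and (3),
$$\mathcal V[F^\sigma](\omega)+n\eta\ge\mathbb EF(y)-w_F(\varepsilon)\ge F_-(u_0)-w_F(\varepsilon).$$
In the deterministic case $F(y)\ge F_-^\circ(u_0)$, so the last bound holds with $F^\circ_-$. Letting $\eta\to+0$ proves the proposition. ∎
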